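# Pareto Dynamics of Multi-Agent Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

Working Paper

**Abstract.** This paper determines what independent actor-critic batch learners estimate, and where their policies go, when exploration vanishes. Each agent fits a critic to its own recent observations, with effective batch size $K_t$, and takes gradient steps of size $\alpha_t$. The answer changes at a sharp exponent of the exploration scale $\sigma_t$. If $\sigma_t$ decays more slowly than $K_t\alpha_t$, critics are consistent. If it decays faster, each critic is still consistent against fixed opponents. However, in Markov games with reciprocal positive spillovers, agents who start by moving in the mutually beneficial direction synchronize. Their estimates approach the positive solution of $v_i^2=(Jv)_i$, where $J$ is the Jacobian of their action values, and every update raises every agent's value. In repeated games with log-concave payoffs, play then follows an explicit flow to the Pareto frontier. For stepsizes such as $1/(t\log t)$, it converges to an exactly efficient profile with probability approaching one as the initial sample grows. The result covers logit Bertrand, linear Bertrand and Cournot markets with any number of asymmetric firms.

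**Keywords.** Multi-Agent Reinforcement Learning, Batch-Reinforcement Learning, Algorithmic Collusion, Pareto Efficiency.

## 1. Introduction

This paper shows that agents who use a standard gradient learning rule, each for its own payoff, can converge to the Pareto frontier of a game. It also identifies the hyperparameters for which they do so.

A batch learner estimates a critic from recent observations and moves its policy in the direction the critic recommends. With several learners, those observations come from opponent policies that are no longer in use. Possnig (2023) gives conditions under which this is asymptotically harmless. The main one is that the product of batch size and stepsize vanishes, so that policies hardly move within a batch. The purpose of such a result is to justify studying long-run behavior through gradient or best-response dynamics, as in Possnig (2022). Collusion must then be explained as an equilibrium of the dynamic game.

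That argument keeps the exploration rule fixed. An agent that wants to play optimally in the limit must let exploration vanish. There are then two small sources of variation in its batch: its experiments, of size $\sigma_t$, and the drift of its policy, of size $K_t\alpha_t$. The experiments are independent of what opponents do, but the drift is not.

Suppose that drift dominates and policies move with velocities $v_1,\dots,v_n$. Let $J_{ij}$ be the derivative of $i$'s payoff in $j$'s action. Agent $i$ sees its action change at rate $v_i$ and its payoff change at rate $(Jv)_i$, so it estimates the slope $(Jv)_i/v_i$. A gradient actor makes this slope its velocity. The motion reproduces itself when

$$v_i^2=(Jv)_i\qquad\text{for all }i. \tag{1}$$

Each payoff then grows at a rate that is a square, so all agents gain. Such a motion does not stop at a Nash equilibrium.

I prove that the stochastic algorithm finds this motion and follows it. Theorem 1 identifies the limit of the critic on both sides of the threshold $\sigma_t\approx K_t\alpha_t$ in Markov games. Theorem 2 derives convergence to the Pareto frontier in repeated games. For example, any number of Cournot firms with equal costs converge to exactly the monopoly output. They do so with policies that cannot condition on past play, with independent experiments, and with noisy profits.

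There are two difficulties. First, the agents' regressions must synchronize from an arbitrarily asymmetric start. I construct a global Lyapunov function for this. Second, the motion degenerates at the frontier, where velocities vanish and deviations oscillate at unbounded frequency. I give an energy estimate whose decay rate is uniform up to the frontier.

It is well known that co-moving actions bias a regression that omits opponents (Cooper, Homem-de-Mello, and Kleywegt (2015); Hansen, Misra, and Pai (2021)). Banchio and Mantegazza (2022) study a related coupling of Q-learners, and Foerster et al. (2017) discuss stale replay data in multi-agent learning. The idea that joint movement can carry firms to a cartel outcome appears in the trial-and-error process of Huck, Normann, and Oechssler (2004). Cho and Williams (2024) obtain recurrent, temporary episodes of this kind as large deviations from Nash play in a linear duopoly.

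The closest work is Baek, Farias, and Wu (2026). They study symmetric firms with linear demand that explore once and then price greedily from full-sample regressions. They prove supra-competitive limits from two cones of initial prices. They obtain the monopoly price under symmetric exploration, as its variance tends to zero. My initial condition is the analogue of their lower cone. Like them, I track running means and covariances and use the persistence of positive co-movement.

For ongoing independent exploration, Light and Wang (2026) obtain convergence to Nash equilibrium. Wu and Zeevi (2026) obtain it under persistent exploration, and describe a continuum of candidate limits under vanishing exploration. As far as I know, the limit (1), the threshold, and convergence to exact efficiency in nonlinear asymmetric games under ongoing exploration are new.

Section 2 introduces the algorithm and characterizes the critic. Section 3 treats repeated games and oligopoly, and Section 4 states what is left open. The appendix contains the proofs.

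## 2. Consistency

There are $n\ge2$ agents, a finite state space $S$, and a discount factor $\delta\in[0,1)$. In period $t$ the agents see $s_t$ and choose a profile $a_t\in\mathbb R^n$. Given the history and $a_t$, the payoff vector $u_t$ has mean $u(a_t,s_t)$, and the next state is $s'$ with probability $P_{s_ts'}[a_t]$. Payoff shocks may be correlated across agents.

**Assumption 1.** *Payoffs are bounded and $P_{ss'}[a]\ge c_P>0$. The functions $u$ and $P$ are $\mathcal C^2$ in $a$ on an open convex set $A\subset\mathbb R^n$.*

All results concern policies in compact subsets of $A$, so the specification outside $A$ is immaterial. For a policy profile $\rho\in A^S$, let $V^i_\rho$ be $i$'s discounted value, and define

$$Q^i_\rho(s,a)=u^i(a,s)+\delta\sum_{s'}P_{ss'}[a]V^i_\rho(s'),\qquad J_{ij}(\rho,s)=\frac{\partial Q^i_\rho}{\partial a^j}\big(s,\rho(s)\big).$$

A gradient learner aims to estimate $J_{ii}$.

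**Definition 1.** *Fix an initial profile $\rho^0$ and a warm-up length $t_0$. If period $t$ is the $k$-th visit to state $s$, agent $i$ does the following.*

*(1) It plays $a^i_t=\rho^i_t(s)+\sigma_k\xi^i_t$. The shocks $\xi_t^i$ are independent across agents and of the past. They are identically distributed over time, bounded and centered, with positive variances. Write $\Sigma$ for their diagonal covariance matrix.*

*(2) It updates its batch for $s$, giving weight $1/K_k$ to the new observation $(a^i_t,u^i_t,s_{t+1})$ and multiplying older weights by $1-1/K_k$. Hats denote moments under these weights.*

*(3) It computes the critic $b^i(s)+\theta^i(s)(a^i-\widehat{\mathbb E}^sa^i)$, where, at all states,*

$$b^i(s)=\widehat{\mathbb E}^s\big[u^i+\delta b^i(s')\big],\qquad \theta^i(s)=\frac{\widehat{\rm Cov}^s\big(a^i,\,u^i+\delta b^i(s')\big)}{\widehat{\rm Var}^s(a^i)}.$$

*Undefined quantities are set to zero. Write $\theta^i_t$ for the slope at the current state.*

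*(4) If $t\ge t_0$, it sets $\rho^i_{t+1}(s)=\rho^i_t(s)+\alpha_k\theta^i_t$. Policies are otherwise unchanged.*

Step (3) is the fixed point of least-squares fitted Q-evaluation with a critic affine in the agent's own action, a form familiar from deterministic policy gradient methods (Silver et al. (2014)). No agent observes another's actions or payoffs. The batch has geometric weights, whereas Possnig (2023) uses a uniform window.

**Assumption 2.** *The positive sequences $\alpha_k,\sigma_k,1/K_k$ are nonincreasing, with ratios of consecutive terms $1+O(1/k)$. Further, $K_1=1$, $\sum_k\alpha_k=\infty$, and*

$$\alpha_k=k^{-p+o(1)},\quad K_k=k^{\kappa+o(1)},\quad \sigma_k=k^{-\nu+o(1)},\qquad 0<\kappa<p\le1,\quad 0<\nu<\kappa/2.$$

The inequality $\kappa<p$ is the batch-growth condition of Possnig (2023, Assumption 3), expressed in exponents. The inequality $\nu<\kappa/2$ makes experiments large enough to overcome payoff noise.

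A matrix $J$ with positive off-diagonal entries has a simple real eigenvalue $\lambda(J)$ with positive left and right eigenvectors, its Perron root.

**Lemma 1.** *Let $J$ have positive off-diagonal entries. Equation (1) has a strictly positive solution if and only if $\lambda(J)>0$, and this solution $v(J)$ is unique. Set $v(J)=0$ otherwise. On any compact set of such matrices, $v$ is Lipschitz, and $v_i(J)/\lambda(J)$ is bounded above and away from zero wherever $\lambda(J)>0$.*

**Definition 2.** *A matrix $J$ is reciprocal if its off-diagonal entries are positive and there are weights $w_i>0$ with $w_iJ_{ij}=w_jJ_{ji}$ for all $i,j$.*

With two agents, this only says that each benefits from an increase in the other's action. Section 3 verifies reciprocity for standard oligopolies with any number of firms.

The appendix shows that, over the time it takes to renew a batch, the algorithm is approximated by

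$$\dot z=\Theta(J,C)-z,\qquad \dot C=zz^\top-C,\qquad\text{where}\quad \Theta_i(J,C)=\sum_jJ_{ij}\frac{C_{ij}}{C_{ii}}. \tag{2}$$

Here $z$ is the rescaled gap between the policy and its batch mean, and $C$ is the rescaled batch covariance. Let $\Omega$ be the set of pairs $(z,C)$ with all entries positive and $C$ symmetric positive semidefinite.

**Lemma 2** (Synchronization)**.** *If $J$ is reciprocal with positive diagonal, every solution of (2) starting in $\Omega$ stays in $\Omega$ and converges to $(v(J),v(J)v(J)^\top)$.*

Fix a compact set $\Gamma\subset A^S$ with $\rho^0$ in its interior, and let $T_\Gamma$ be the first period with $\rho_t\notin\Gamma$. "With high probability" means with probability tending to one as $t_0\to\infty$.

**Assumption 3.** *For all $\rho\in\Gamma$ and $s\in S$, $J(\rho,s)$ is reciprocal. For all $i$ and $s$, $J_{ii}(\rho^0,s)>0$.*

The sign of the diagonal is restricted only at the initial profile.

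**Theorem 1.** *Under Assumptions 1 and 2 there is $\gamma>0$, depending only on $p,\kappa,\nu$, such that the following hold with high probability.*

*(i) If only agent $i$ updates its policy, then*

$$|\theta^i_t-J_{ii}(\rho_t,s_t)|\le t^{-\gamma}\qquad\text{for all }t_0\le t<T_\Gamma.$$

*(ii) If all agents update and $\nu<p-\kappa$, the same bound holds for every agent.*

*(iii) Suppose all agents update, $\nu>p-\kappa$, and Assumption 3 holds. Let $t_1=t_0+\lceil K_{t_0}\log^4t_0\rceil$. Let $T$ be the first period $t\ge t_0$ with $\rho_t\notin\Gamma$ or $\min_s\lambda(J(\rho_t,s))<t^{-\gamma}$. Then $\max_{t\le t_1}\|\rho_t-\rho^0\|=o(1)$, and*

$$\big\|\theta_t-v\big(J(\rho_t,s_t)\big)\big\|\le t^{-3\gamma}\qquad\text{for all }t_1\le t<T.$$

*In each of these periods, $V^i_{\rho_{t+1}}(s)\ge V^i_{\rho_t}(s)$ for all $i$ and $s$, strictly at $s=s_t$.*

By part (i), every algorithm in the class passes a consistency test against fixed opponents. Part (ii) extends consistency to simultaneous learning with vanishing exploration. Part (iii) shows that the exponent in (ii) cannot be improved, because $v_i-J_{ii}=\sum_{j\ne i}J_{ij}v_j/v_i$ is bounded away from zero. An agent keeps raising its action even when its true gradient is strictly negative.

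## 3. Applications

Now let there be a single state, so that a policy is an action and $J=Du$. Policies of this kind cannot encode punishments.

**Assumption 4.**

*(1) Payoffs $u^i$ are positive on $A$, and $\{x\in A:u(x)\ge c\}$ is compact for every strictly positive vector $c$.*

*(2) Each $\log u^i$ is concave on $A$, and their sum is strictly concave.*

*(3) $Du(x)$ is reciprocal for all $x\in A$, and $\partial_iu^i(\rho^0)>0$ for all $i$.*

Efficiency refers to profiles in $A$. In the examples, these are all profiles at which every firm is profitable. Let $\tau_t=\sum_{k=t_0}^{t-1}\alpha_k$.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold.*

*(i) The equation*

$$\dot x=v(Du(x)),\qquad x(0)=\rho^0, \tag{3}$$

*has a unique solution for all $\tau\ge0$, and $\frac{d}{d\tau}u^i(x)=(\dot x^i)^2>0$ for every $i$. The solution converges to a Pareto efficient profile $x^*$.*

*(ii) Suppose $\nu>p-\kappa$. There is $c_0>0$, depending only on the game, $\rho^0$ and the exponents, with the following property. For every $\varepsilon>0$, with high probability,*

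$$\|\rho_t-x(\tau_t)\|\le\varepsilon\qquad\text{for all }t_0\le t<\bar T:=\inf\{t\ge t_0:\tau_t>c_0\log t\}.$$

*If $\limsup_k k\alpha_k<c_0$, then $\bar T=\infty$ for large $t_0$. In that case, with high probability, $\rho_t$ converges to a Pareto efficient profile within $\varepsilon$ of $x^*$, at which $\partial_iu^i<0$ for every $i$.*

*(iii) Suppose $\nu<p-\kappa$. If gradient play $\dot x^i=\partial_iu^i(x)$ from $\rho^0$ stays in $A$ and converges to an asymptotically stable Nash equilibrium $x^N\in A$, then $\rho_t\to x^N$ with high probability.*

The stepsize condition in (ii) holds in every game if $k\alpha_k\to0$. Note also that agents may multiply $\alpha_k$ by different positive constants. This amounts to changing the units of their actions, which preserves all assumptions.

The following markets satisfy the conditions on the game in Assumption 4, with arbitrary marginal costs $c_i$.

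**Price competition.** Let $u^i=(x^i-c_i)D_i(x)$, and let $A$ be the set where all margins and demands are positive. Demand may be logit,

$$D_i(x)=\frac{e^{(d_i-x^i)/\mu}}{1+\sum_je^{(d_j-x^j)/\mu}},\qquad \mu>0,$$

as in the simulations of Calvano et al. (2020). It may also be linear, $D=d-Bx$, with $B$ symmetric positive definite and negative off the diagonal. In both cases $D_i$ is log-concave and $\partial_jD_i=\partial_iD_j>0$ for $i\neq j$. Reciprocity therefore holds with $w_i=1/(x^i-c_i)$. Compactness follows from exponential decay in the logit case, and from $x\le B^{-1}d$ in the linear case.

**Quantity competition.** Let $u^i=q_i(\mathcal P(\bar q)-c_i)$, where $\bar q=\sum_jq_j$ and $\mathcal P$ is concave and $\mathcal C^2$ with $\mathcal P'<0$. Take $x^i=-q_i$, which does not change the algorithm. Let $A$ be the bounded set where all outputs and margins are positive. Then $J_{ij}=-q_i\mathcal P'$ for $j\ne i$, so $w_i=1/q_i$.

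In each market, the initial condition holds if firms start from an interior Nash equilibrium and all marginal costs then rise by an arbitrarily small amount.

For Cournot firms with a common cost $c$, the vector $q$ is a positive eigenvector of $J$. Its eigenvalue is $\lambda=-(\mathcal P(\bar q)+\bar q\mathcal P'(\bar q)-c)$, the negative of marginal industry profit. The proof of Theorem 2 shows that $\lambda=0$ at the limit in (ii), so total output converges to the monopoly level. With linear demand, gradient play is linear and converges to the Cournot equilibrium, which gives the following.

**Corollary 1.** *Let $n$ firms face $\mathcal P(\bar q)=1-\bar q$ with zero costs. Start them at a positive price, each producing more than its best response. Take $\alpha_k=1/(k\log(k+1))$, $K_k=k^{4/5}$ and $\sigma_k=k^{-\nu}$. With high probability,*

$$\bar q_t\to\begin{cases}n/(n+1)&\text{if }0<\nu<1/5,\\ 1/2&\text{if }1/5<\nu<2/5.\end{cases}$$

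## 4. Conclusion

When exploration vanishes, consistency depends on the size of policy drift within a batch relative to exploration. Across that threshold the limiting dynamics change from gradient play to the Pareto-improving flow (3). Testing an algorithm against fixed opponents does not reveal the difference.

The results have limits. I have used geometric weights, a batch schedule common to all agents, and a start at which all own gradients are positive. Uniform windows, other starts and the boundary case $\nu=p-\kappa$ are not treated. For stepsizes larger than $c_0/k$, I prove that play reaches any neighborhood of $x^*$ and remains until $\bar T$, but not that it remains forever. With several states, I prove improvement of all values until $T$, but not efficiency of a limit.

## References

Baek, Jackie, Vivek F. Farias, and Farrell Wu (2026). "Misspecified Estimate-then-Optimize Leads to Supra-Competitive Prices". arXiv:2605.16064.

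Banchio, Martino and Giacomo Mantegazza (2022). "Artificial Intelligence and Spontaneous Collusion". arXiv:2202.05946.

Calvano, Emilio et al. (2020). "Artificial intelligence, algorithmic pricing, and collusion". In: *American Economic Review* 110.10.

Cho, In-Koo and Noah Williams (2024). "Collusive Outcomes Without Collusion". arXiv:2403.07177.

Cooper, William L., Tito Homem-de-Mello, and Anton J. Kleywegt (2015). "Learning and pricing with models that do not explicitly incorporate competition". In: *Operations Research* 63.1.

Foerster, Jakob et al. (2017). "Stabilising experience replay for deep multi-agent reinforcement learning". In: *International Conference on Machine Learning*.

Hansen, Karsten T., Kanishka Misra, and Mallesh M. Pai (2021). "Algorithmic collusion: Supra-competitive prices via independent algorithms". In: *Marketing Science* 40.1.

Huck, Steffen, Hans-Theo Normann, and Jörg Oechssler (2004). "Through trial and error to collusion". In: *International Economic Review* 45.1, pp. 205–224.

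Khalil, Hassan K. (2002). *Nonlinear Systems*. 3rd ed. Prentice Hall.

Light, Bar and Wenyu Wang (2026). "Conjectural Variations in Competitive Dynamic Pricing: A Learning Foundation via Experimentation Design and Feedback Structure". arXiv:2602.12888.

Possnig, Clemens (2022). "Reinforcement Learning and Collusion". Working paper.

Possnig, Clemens (2023). "Consistency of Multi-Agent Batch Reinforcement Learning". Working paper.

Silver, David et al. (2014). "Deterministic policy gradient algorithms". In: *International Conference on Machine Learning*.

Wu, Yuhang and Assaf Zeevi (2026). "Oblivious Learning and Collusive Pricing". arXiv:2606.05363.

## Appendix A. Appendix

For nonnegative quantities, $f\asymp g$ means that each is at most a constant times the other. Constants never depend on $t$ or $t_0$.

### A.1. Proof of Lemma 1

We use the classical method of sub- and supersolutions. Call a strictly positive vector $a$ a subsolution if $a_i^2\le(Ja)_i$ for all $i$, and a supersolution if the reverse inequalities hold. Multiplying by the left Perron vector shows that a subsolution can exist only if $\lambda>0$.

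Every subsolution $a$ lies below every supersolution $b$. Indeed, if $r=\max_ja_j/b_j$ is attained at $i$, then

$$r^2b_i^2=a_i^2\le(Ja)_i\le r(Jb)_i\le rb_i^2,$$

so $r\le1$. This gives uniqueness.

Let $\lambda>0$ and let $e$ be the right Perron vector. Then $\lambda e/\max_je_j$ is a subsolution and $\lambda e/\min_je_j$ is a supersolution. Map $v$ to the vector whose $i$-th entry is the positive root $y$ of $y^2-J_{ii}y=\sum_{j\ne i}J_{ij}v_j$. This map is continuous and increasing, and it preserves the box between those two vectors. Brouwer's theorem gives a solution in the box, and $v_i\asymp\lambda$ follows.

For the Lipschitz property, we may take $\lambda(J)\ge\lambda(J')$ and $\lambda(J)>0$. With $v=v(J)$, we have $|((J'-J)v)_i|\le dv_i^2$, where $d$ is a constant times $\|J'-J\|/\lambda(J)$. If $d<1$, then $(1-d)v$ and $(1+d)v$ are a sub- and a supersolution for $J'$, so $\|v(J')-v\|\le d\|v\|=O(\|J'-J\|)$. If $d\ge1$, both $v(J)$ and $v(J')$ are $O(\lambda(J))=O(\|J'-J\|)$. ∎

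### A.2. Proof of Lemma 2

The matrix $H_{ij}=w_iJ_{ij}$ is symmetric with positive entries. Set

$$y_i=\sqrt{C_{ii}},\qquad \zeta_i=\frac{z_i}{y_i},\qquad f(\zeta)=\frac\zeta4+\frac{\zeta^3}{12}-\frac12\log\zeta,$$

and define

$$E=\sum_iw_iy_i^3f(\zeta_i)-\frac12\sum_{i,j}H_{ij}\sqrt{C_{ij}y_iy_j}.$$

We claim that, in $\Omega$,

$$\dot E\le-\frac54\sum_iw_iy_i^3(\zeta_i-1)^2. \tag{4}$$

We have $\dot y_i=y_i(\zeta_i^2-1)/2$ and $w_iy_i^2\Theta_i=\sum_jH_{ij}C_{ij}$. By symmetry of $H$, the first sum in $E$ has derivative

$$\frac12\sum_{i,j}H_{ij}C_{ij}\big(f'(\zeta_i)+f'(\zeta_j)\big)+\sum_iw_iy_i^3g(\zeta_i),$$

where

$$g(\zeta)=-\zeta f'+\tfrac12(3f-\zeta f')(\zeta^2-1)=\tfrac14(\zeta-1)^2-\tfrac34(\zeta^2-1)\log\zeta.$$

Since $(\zeta+1)|\log\zeta|\ge2|\zeta-1|$, we have $g(\zeta)\le-\frac54(\zeta-1)^2$.

For the second sum, let $r=(y_iy_j/C_{ij})^{1/2}$. Positive semidefiniteness gives $r\ge1$. Differentiating,

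$$\frac{1}{C_{ij}}\frac{d}{dt}\sqrt{C_{ij}y_iy_j}=\tfrac12\zeta_i\zeta_jr^3+\tfrac14r(\zeta_i^2+\zeta_j^2)-r.$$

The AM–GM inequality gives $\zeta_i\zeta_jr^3+\zeta_i^{-1}+\zeta_j^{-1}\ge3r$. The right side is therefore at least

$$\frac r2+\frac r4(\zeta_i^2+\zeta_j^2)-\frac1{2\zeta_i}-\frac1{2\zeta_j}\ \ge\ f'(\zeta_i)+f'(\zeta_j).$$

This proves (4).

The function $f$ has minimum $1/3$ and grows cubically. Hence $E\ge c\sum_i(y_i^3+z_i^3)-c'\sum_iy_i^2$ for constants $c,c'>0$, and (4) bounds $z$ and $C$ above. The inequality $\dot z_i\ge J_{ii}-z_i$ bounds $z$ away from zero. The equation for $C$ then bounds its entries away from zero and preserves positive semidefiniteness. So the solution exists forever in a compact subset of $\Omega$.

On its limit set $E$ is constant, so $z=y$ by (4). Along an orbit in that set $\dot y=0$, so $z$ is constant. The only solution of $\dot C=zz^\top-C$ bounded in both time directions is then $C=zz^\top$. Finally, $\dot z=0$ becomes (1), so $z=v(J)$. ∎

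### A.3. Proof of Theorem 1

Choose $\gamma>0$ with $10\gamma<\min\{\nu,\,p-\kappa,\,\kappa/2-\nu\}$. If $\nu\ne p-\kappa$, require also $10\gamma<|p-\kappa-\nu|$.

Since $P_{ss'}\ge c_P$, Azuma's inequality and a union bound give the following with high probability. For every $t\ge t_0$, each state has been visited at least $c_Pt/2$ times by period $t$, and is visited again within $\log^2t$ periods. We work on this event.

Fix a state $s$ and index its observations by visits. Visit $k$ occurs in period $t(k)\asymp k$, and $k_0$ is the first visit at or after $t_0$. Write $x_k,\theta_k,J_k$ for the policy at $s$, the slope and the Jacobian at that visit. Put

$$\beta_k=1/K_k,\quad h_k=K_k\alpha_k,\quad \eta_k=\sigma_k/h_k,\quad \psi_k=K_k^{-1/2}\log^2k,\quad \epsilon_k=t(k)^{-10\gamma}.$$

The weight of observation $l$ at visit $k$ is $\omega_{lk}=\beta_l\prod_{j=l+1}^k(1-\beta_j)$. Call $l$ *recent* if $k-l\le K_k\log^2k$. The other observations have total weight at most $e^{-\log^2k}$, which is smaller than every power of $k$. On recent observations, the three hyperparameters are within a factor $1+o(1)$ of their values at $k$. In particular, $\max_l\omega_{lk}\le2/K_k$ for large $k$.

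Updating a weighted covariance one observation at a time gives

$$\widehat{\rm Cov}_k(X,Y)=\sum_{l=2}^k\omega_{lk}(1-\beta_l)\big(X_l-\widehat{\mathbb E}_{l-1}X\big)\big(Y_l-\widehat{\mathbb E}_{l-1}Y\big). \tag{5}$$

**Lemma 3.** *Let $X_l$ be bounded and predictable, and let $e_l$ be bounded martingale differences. For $k$ large enough in terms of the bounds, with probability at least $1-k^{-2}$,*

$$|\widehat{\mathbb E}_ke|\le\psi_k,\qquad |\widehat{\rm Cov}_k(X,e)|\le\psi_k\big(\widehat{\rm Var}_k(X)^{1/2}+\sigma_k\big).$$

*Proof.* For predictable $d_l$ and fixed $W>0$, the exponential supermartingale from Hoeffding's lemma gives

$$\mathbf P\Big(\big|\textstyle\sum_ld_le_l\big|\ge\sqrt W\log k,\ \sum_ld_l^2\le W\Big)\le2e^{-c\log^2k}. \tag{6}$$

Taking the batch weights as $d_l$ shows that $\widehat{\mathbb E}_ke$, and $\widehat{\mathbb E}_{l-1}e$ for all recent $l$, are $O(K_k^{-1/2}\log k)$.

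Next take $d_l=\omega_{lk}(1-\beta_l)(X_l-\widehat{\mathbb E}_{l-1}X)$. By (5), $\sum_ld_l^2\le2\widehat{\rm Var}_k(X)/K_k$. Apply (6) at the $O(\log k)$ values $W=2^j\sigma_k^2/K_k$, $j\ge0$, needed to cover the range of this bound. This yields

$$\sum_ld_le_l=O\big(K_k^{-1/2}\log k\big)\big(\widehat{\rm Var}_k(X)^{1/2}+\sigma_k\big).$$

The remaining part of (5) is $-\sum_ld_l\widehat{\mathbb E}_{l-1}e$, which obeys the same bound by Cauchy–Schwarz. □

Define

$$G_k=\widehat{\rm Cov}_k(x)+\widehat{\mathbb E}_k[\sigma^2]\Sigma,\qquad z_k=\frac{x_k-\widehat{\mathbb E}_{k-1}x}{h_k},\qquad C_k=\frac{G_{k-1}}{h_k^2}.$$

With $\mu_k=h_k/h_{k+1}=1+O(1/k)$, these satisfy, exactly, for $k\ge k_0$,

$$\begin{aligned}z_{k+1}&=\mu_k\big[(1-\beta_k)z_k+\beta_k\theta_k\big],\\ C_{k+1}&=\mu_k^2\big[(1-\beta_k)(C_k+\beta_kz_kz_k^\top)+\beta_k\eta_k^2\Sigma\big].\end{aligned} \tag{7}$$

In part (i), set the slopes of agents who do not update to zero.

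Fix a constant $M$. Call a period $t\ge t_0$ *admissible* if $t<T_\Gamma$ and $\|\theta_{t'}\|\le M$ for all periods $t_0\le t'<t$. Since $\mu_k-1=o(\beta_k)$, (7) gives $\|z_k\|\le2M$ at admissible visits.

**Lemma 4.** *For each $M$, with high probability, at every admissible visit and for every updating agent,*

$$|\theta^i_k-\Theta_i(J_k,C_k)|\le\epsilon_k\max_j\sqrt{C_{k,jj}/C_{k,ii}}.$$

*Proof.* Constants in this proof may depend on $M$. We apply Lemma 3 to finitely many sequences for each state, and take a union bound over $k\ge c_Pt_0/2$. Regressors are set to zero from $T_\Gamma$ on, which keeps them bounded. We drop the index $k$ and write $g_i=\sqrt{G_{k,ii}}$, so that $\sigma=O(g_i)$.

Apply Lemma 3 with $X_l=x^i_l$ and $e_l=\sigma_l\xi^j_l$. Apply its first bound also to $e_l=\min\{\sigma_l^2/\sigma_k^2,2\}(\xi^i_l\xi^j_l-\Sigma_{ij})$. Together these give

$$\widehat{\rm Cov}(a^i,a^j)=G_{k,ij}+O(\psi/\sigma)g_ig_j. \tag{8}$$

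Agent $i$'s regression target is $F(a_l)+e_l$, where

$$F(a)=u^i(a,s)+\delta\sum_{s'}P_{ss'}[a]b^i(s').$$

The vector $b^i$ is bounded, being the value of a Markov chain with bounded rewards. The error $e_l$ is therefore a linear combination, with bounded coefficients not depending on $l$, of the payoff shock and the $|S|$ centered transition indicators. Each of these is a martingale difference given the current actions. Applying Lemma 3 to each gives

$$\widehat{\mathbb E}e=O(\psi),\qquad \widehat{\rm Cov}(a^i,e)=O(\psi g_i).$$

At every state, recent actions are within $O(r)$ of the current policy, where $r=h\log^2k+\sigma$. So $b^i$ solves the Bellman equation of $\rho_t$ up to $O(r+\psi)$, and $b^i=V^i_{\rho_t}+O(r+\psi)$.

It follows that $F(a)-\sum_jJ_{ij}a^j$ has Lipschitz constant $O(r+\psi)$ on a ball containing the recent actions. A variance is half the mean squared difference between two independent draws, so this function has batch standard deviation $O(r+\psi)\max_jg_j$. Combining these bounds with (8),

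$$\theta^i=\Theta_i(J,G_k)+O(r+\psi/\sigma)\max_jg_j/g_i.$$

By (7) and $\beta\le\psi^2$, we have $G_{k,ij}-G_{k-1,ij}=O(\beta)(g_ig_j+h^2)=O(\psi/\sigma)g_ig_j$. We may thus replace $G_k$ by $G_{k-1}$, and then by $C_k$. Finally, $r+\psi/\sigma=o(\epsilon_k)$ by the choice of $\gamma$. □

The rest of the argument is deterministic. From here on, constants do not depend on $M$, which only affects how large $t_0$ must be.

**Parts (i) and (ii).** In (i), $C_k$ is diagonal and $C_{k,jj}=O(C_{k,ii})$. In (ii), $C_k$ is a diagonal matrix with entries $\asymp\eta_k^2$, plus a matrix of size $O(M^2\log^4k)=o(\epsilon_k\eta_k^2)$. In both cases Lemma 4 gives $\theta^i_k=J_{k,ii}+O(\epsilon_k)$ at admissible visits. If $M$ is large enough, induction shows that all periods $t_0\le t<T_\Gamma$ are admissible. This proves both parts.

**Part (iii).** Consider admissible visits before $T$, and let $J^0=J(\rho^0,s)$. The Jacobian is Lipschitz on $\Gamma$, and visits are $O(\log^2k)$ periods apart. Hence, for large $t_0$,

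$$\beta_k\le\epsilon_k,\qquad \eta_k^2\le\epsilon_k,\qquad |\mu_k-1|+\|J_{k+1}-J_k\|\le\beta_k\epsilon_k. \tag{9}$$

Define the batch clock $m_k=\sum_{k_0\le l<k}\beta_l$. While it is bounded, $J_k=J^0+o(1)$.

*Step 1: Leaving the warm-up.* Let $k_1$ be the first index with $m_{k_1}\ge1$. Write $\eta=\eta_{k_0}$ and $\beta=\beta_{k_0}$. Then $\eta\to0$, and $\beta/\eta^2=h_{k_0}^2/(K_{k_0}\sigma_{k_0}^2)\to0$. Let $2\underline\theta=\min_iJ^0_{ii}$. We show by induction that $\underline\theta\le\theta^i_k\le O(1)$ for $k_0\le k\le k_1$.

At $k_0$ this follows from Lemma 4, since $C_{k_0}$ is diagonal with entries $\asymp\eta^2$. Suppose it holds before $k$, and put $Z_l=\sum_{k_0\le l'<l}\beta_{l'}\theta_{l'}$. For $l\le k$, its coordinates are increasing and at least $\underline\theta m_l$. Since $z_{k_0}=0$ and $m_k\le2$, iterating (7) gives

$$z^i_l\asymp Z^i_l,\qquad C_{l,ij}\asymp\eta^2\mathbf 1\{i=j\}+\sum_{k_0\le l'<l}\beta_{l'}Z^i_{l'}Z^j_{l'}. \tag{10}$$

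Lemma 4 and positive semidefiniteness give $\theta^i_l=O\big(\max_j\sqrt{C_{l,jj}/C_{l,ii}}\big)$.

Let $\bar Z=Z^i_k$ be the largest coordinate of $Z_k$, and let $l_*$ be the first index with $Z^i_{l_*}\ge\bar Z/2$. For $l_*<l<k$, (10) yields

$$\frac{C_{l,jj}}{C_{l,ii}}=O\Big(\frac{\eta^2+m_k\bar Z^2}{\eta^2+(m_l-m_{l_*})\bar Z^2}\Big)=O\Big(\frac{m_k}{m_l-m_{l_*}}\Big).$$

Because $\beta_l$ is nonincreasing, $\sum_{l_*<l<k}\beta_l(m_l-m_{l_*})^{-1/2}\le2\sqrt{m_k}$. The increments at $l_*-1$ and $l_*$ are each at most $\beta M$. Therefore

$$\bar Z\le\bar Z/2+2\beta M+O(m_k),$$

so $\bar Z=O(m_k+\eta)$ for large $t_0$.

Now use $Z^j_l\ge\underline\theta m_l$ and $\sum_{k_0\le l<k}\beta_lm_l^2=m_k^3/3+O(\beta)$. Together with the bound on $\bar Z$, (10) gives $C_{k,jj}\asymp\eta^2+m_k^3$ for every $j$. The variance ratios are thus $O(1)$, and so is $\theta_k$. Since $C_k$ has nonnegative entries, Lemma 4 also gives $\theta^j_k\ge J_{k,jj}-O(\epsilon_k)\ge\underline\theta$.

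This completes the induction. By (10), $(z_{k_1},C_{k_1})$ lies in a compact set $\mathcal K\subset\Omega$ that depends on neither $M$ nor $t_0$.

*Step 2: Synchronization.* Let $\mathcal N$ be any fixed neighborhood of $(v(J^0),v(J^0)v(J^0)^\top)$. Choose a smaller open neighborhood whose closure is in the interior of $\mathcal N$. By Lemma 2, continuous dependence and compactness, every solution of (2) with $J=J^0$ that starts in $\mathcal K$ enters the smaller neighborhood within a common finite time. Up to that time, these solutions lie in a compact subset of $\Omega$.

Near this subset, Lemma 4 and (9) show that (7) is an Euler scheme for (2), with steps $\beta_k$ and errors $o(\beta_k)$. By Gronwall's inequality, for large $t_0$ there is $k_2$ with $m_{k_2}=O(1)$ and $(z_{k_2},C_{k_2})\in\mathcal N$. Moreover, $\theta_k=O(1)$ up to $k_2$.

*Step 3: Tracking.* Write $v=v(J_k)$ and $\lambda_k=\lambda(J_k)$. Before $T$ we have $\lambda_k\ge\epsilon_k^{1/10}$. Set $\bar C_{ij}=C_{k,ij}/(v_iv_j)$ and

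$$\phi_i=\frac{z^i_k}{v_i}-1,\qquad \chi_i=\frac{\bar C_{ii}-1}2,\qquad D_{ij}=\bar C_{ii}+\bar C_{jj}-2\bar C_{ij}\ge0.$$

Let $\bar D_k=\max_{i,j}D_{ij}$. For $j\ne i$ put $\ell_{ij}=J_{k,ij}v_j/v_i^2\asymp1/\lambda_k$, and define $(L\chi)_i=\sum_{j\ne i}\ell_{ij}(\chi_i-\chi_j)$. Equation (1) gives the identity

$$\frac{\Theta_i(J_k,C_k)}{v_i}-1=-\frac{(L\chi)_i+\frac12\sum_{j\ne i}\ell_{ij}D_{ij}}{1+2\chi_i}. \tag{11}$$

Take the reciprocity weights $w_1=1$ and $w_j=J_{k,1j}/J_{k,j1}$ for $j\ne1$. Let $\pi$ be the probability vector proportional to $(w_iv_i^3)_i$. Then $\pi_i\asymp1$ and $\pi_i\ell_{ij}=\pi_j\ell_{ji}$. So $L$ is self-adjoint and nonnegative for the $\pi$-weighted inner product. Define a norm on pairs $(\phi,\chi)$ by

$$N_k^2=\|\phi\|_\pi^2+\|\chi\|_\pi^2+\langle\chi,L\chi\rangle_\pi,\qquad\text{where}\quad \langle\chi,L\chi\rangle_\pi=\tfrac12\sum_{i\ne j}\pi_i\ell_{ij}(\chi_i-\chi_j)^2.$$

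By Lemma 1 and (9), each of $\lambda_k,v_i,\pi_i,\ell_{ij}$ changes by a factor $1+O(\beta_k\epsilon_k/\lambda_k)=1+o(\beta_k)$ in one step. Hence so does the norm.

While $N_k$ and $\bar D_k$ are below a small constant, (7), (9), (11) and Lemma 4 give the next values as

$$\begin{aligned}\phi^+&=\phi+\beta_k\big[-\phi-L\chi+O\big((N_k^2+\bar D_k+\epsilon_k)/\lambda_k\big)\big],\\ \chi^+&=\chi+\beta_k\big[\phi-\chi+O\big(N_k^2+\epsilon_k/\lambda_k^2\big)\big],\\ D_{ij}^+&=(1-\beta_k)D_{ij}+\beta_k\big[(\phi_i-\phi_j)^2+O(\epsilon_k/\lambda_k^2)\big].\end{aligned}$$

Consider the linear part $\mathcal A(\phi,\chi)=(-\phi-L\chi,\ \phi-\chi)$. In the inner product of $N_k$, the cross terms containing $L$ cancel:

$$\big\langle(\phi,\chi),\mathcal A(\phi,\chi)\big\rangle=-N_k^2+\langle\phi,\chi\rangle_\pi\le-\tfrac12N_k^2.$$

Also $\|\mathcal A\|^2=O(1/\lambda_k)$ and $\beta_k/\lambda_k\to0$, so $\|I+\beta_k\mathcal A\|\le1-\beta_k/2+o(\beta_k)$. The norm magnifies errors in $\chi$ by at most $O(\lambda_k^{-1/2})$, and $\lambda_k$ is bounded above. Thus there is a constant $B$ with

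$$\begin{aligned}N_{k+1}&\le(1-\beta_k/3)N_k+B\beta_k\lambda_k^{-1}\big(N_k^2+\bar D_k+\epsilon_k/\lambda_k^2\big),\\ \bar D_{k+1}&\le(1-\beta_k)\bar D_k+B\beta_k\big(N_k^2+\epsilon_k/\lambda_k^2\big).\end{aligned} \tag{12}$$

Choose $0<c_1\le1/(6B(2+3B))$ small enough that (12) applies whenever $N_k\le c_1\lambda_k$ and $\bar D_k\le3B(c_1\lambda_k)^2$. For $k\ge k_2$, set

$$R_k=\max\Big\{\tfrac12c_1\lambda(J^0)\prod_{k_2\le l<k}(1-\beta_l/6),\ \ t(k)^{-4\gamma}\Big\}.$$

Both $\lambda_k$ and $t(k)$ change by factors $1+o(\beta_k)$ in one step. So for large $t_0$,

$$R_{k+1}\ge(1-\beta_k/6)R_k,\qquad R_k\le c_1\lambda_k,\qquad \epsilon_k/\lambda_k^2\le R_k^2.$$

We claim that $N_k\le R_k$ and $\bar D_k\le3BR_k^2$. This holds at $k_2$ if $\mathcal N$ is chosen small enough. If it holds at $k$, then (12) gives

$$\begin{aligned}N_{k+1}&\le\big(1-\beta_k/3+B(2+3B)c_1\beta_k\big)R_k\le R_{k+1},\\ \bar D_{k+1}&\le3B(1-\beta_k/3)R_k^2\le3BR_{k+1}^2.\end{aligned}$$

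This proves the claim. Since $v_i\ell_{ij}=O(1)$, (11) and Lemma 4 now yield

$$\|\theta_k-v(J_k)\|=O(R_k). \tag{13}$$

*Step 4: Conclusion.* Steps 1–3 bound $\|\theta_k\|$, at admissible visits to any state before $T$, by a constant independent of $M$. Choose $M$ above this constant. By induction on calendar time, all periods $t_0\le t<T$ are admissible.

Up to $\min\{t_1,T\}$, policies move by $O(h_{t_0}\log^4t_0)=o(1)$. Hence $T>t_1$. By period $t_1$, each state's batch clock is at least a positive constant times $\log^2t_0$. So $R_k=t(k)^{-4\gamma}$ from then on, and (13) gives the stated bound.

Finally, let $t_1\le t<T$ be the $k$-th visit to $s_t$. Here $v_i$ is at least a constant times $t^{-\gamma}$, so $(J_k\theta_k)_i=v_i^2+O(t^{-3\gamma})=v_i^2(1+o(1))$. Therefore

$$Q^i_{\rho_t}\big(s_t,\rho_{t+1}(s_t)\big)-V^i_{\rho_t}(s_t)=\alpha_k(J_k\theta_k)_i+O(\alpha_k^2\|\theta_k\|^2)=\alpha_kv_i^2(1+o(1))>0.$$

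The corresponding difference is zero at other states. The vector $V^i_{\rho_{t+1}}-V^i_{\rho_t}$ is obtained by applying $\sum_{m\ge0}(\delta P_{\rho_{t+1}})^m$ to these differences, where $P_\rho$ is the transition matrix under $\rho$. This proves the last assertion. ∎

### A.4. Proof of Theorem 2

Write $\lambda(x)$ and $v(x)$ for the values at $Du(x)$. For (i) and (ii), take $\Gamma=\{x\in A:u(x)\ge u(\rho^0)/2\}$. This set is compact and convex, and $\lambda$ and $v$ are Lipschitz on it.

We first examine any $\bar x\in A$ with $\lambda(\bar x)=0$. The left Perron vector $\ell>0$ satisfies $\sum_i\ell_i\nabla u^i(\bar x)=0$. So $\bar x$ is a critical point, and hence the unique maximizer, of the strictly concave function $\sum_i\ell_iu^i(\bar x)\log u^i(\cdot)$. Consequently

$$\{x\in A:u(x)\ge u(\bar x)\}=\{\bar x\}, \tag{14}$$

and $\bar x$ is Pareto efficient. The right Perron vector $e>0$ satisfies $Du(\bar x)e=0$, which forces $\partial_iu^i(\bar x)<0$ for all $i$.

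**Part (i).** By (1), $\frac d{d\tau}u^i=v_i^2$ along (3). The solution therefore stays in a compact subset of the interior of $\Gamma$ and exists forever. We have $\lambda(\rho^0)>0$, because $Du(\rho^0)$ has positive entries. Since $|\dot\lambda|=O(\|v\|)=O(\lambda)$, $\lambda$ stays positive. The coordinates of $x$ are increasing and bounded, so they converge to some $x^*$ with $v(x^*)=0$. Thus $\lambda(x^*)=0$, and (14) applies.

**Part (ii).** Work on the event of Theorem 1(iii). For $t_1\le t<T$, all payoffs increase, so $\rho_{t+1}\in\Gamma$. Also $\theta^i_t\asymp\lambda(\rho_t)$, so $\lambda(\rho_{t+1})\ge(1-B\alpha_t)\lambda(\rho_t)$ for a constant $B$ depending only on the game and $\Gamma$. For large $t_0$, it follows that

$$\lambda(\rho_t)\ge\tfrac12\lambda(\rho^0)e^{-2B\tau_t}\qquad\text{for }t_1\le t\le T.$$

Set $c_0=\gamma/(4B)$. If $T<\bar T$, then $\rho_T\in\Gamma$ and $\lambda(\rho_T)\ge\frac12\lambda(\rho^0)T^{-\gamma/2}>T^{-\gamma}$. This contradicts the definition of $T$, so $T\ge\bar T$.

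By (14) and compactness, there are $\tau^*$ and $d>0$ such that the set

$$U=\{x'\in A:u^i(x')\ge u^i(x(\tau^*))-d\text{ for all }i\}$$

lies within $\varepsilon/2$ of $x^*$. Before $t_1$, both $\tau_t$ and $\rho_t-\rho^0$ are $o(1)$. From $t_1$ on,

$$\rho_{t+1}=\rho_t+\alpha_t\big(v(\rho_t)+O(t_0^{-3\gamma})\big).$$

Gronwall's inequality gives $\rho_t-x(\tau_t)=o(1)$ uniformly while $\tau_t\le\tau^*+1$. By the end of this range both paths are in $U$, and they remain there until $\bar T$ because payoffs increase. This proves the uniform bound.

If $\limsup_kk\alpha_k<c_0$, then $\tau_t\le c_0\log t$ for all $t\ge t_0$ once $t_0$ is large, so $T=\bar T=\infty$. The coordinates of $\rho_t$ are eventually increasing and bounded, so $\rho_t\to\rho_\infty$ and $\sum_t\alpha_t\lambda(\rho_t)<\infty$. Since $\sum_t\alpha_t=\infty$, we get $\lambda(\rho_\infty)=0$. The argument leading to (14) gives the remaining claims.

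**Part (iii).** Let $F=(\partial_iu^i)_i$. We use the converse Lyapunov theorem (Khalil (2002), Theorem 4.17). For a locally Lipschitz field with an asymptotically stable rest point $x^N$, it provides a smooth function $W\ge0$ on the basin of attraction. This function has compact sublevel sets, vanishes only at $x^N$, and satisfies $\nabla W\cdot F<0$ elsewhere.

Apply Theorem 1(ii) with $\Gamma=\{W\le W(\rho^0)+1\}$. For $t_0\le t<T_\Gamma$,

$$W(\rho_{t+1})-W(\rho_t)=\alpha_t\big[\nabla W(\rho_t)\cdot F(\rho_t)+O(t^{-\gamma}+\alpha_t)\big].$$

For any $d>0$ and all large $t$, the bracket is below a negative constant on $\Gamma\cap\{W\ge d\}$. Steps tend to zero and $\sum_t\alpha_t=\infty$. Hence, for large $t_0$, the process never leaves $\Gamma$ and $W(\rho_t)\to0$. ∎
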